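# Optimal Motion Planning for a Rope Team of Robots in Quasi-Polynomial Time, with a Matching Lower Bound under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $k$ point robots that move among polygonal obstacles in the plane, each tied to the next by a cable of bounded length. Only the obstacles obstruct the robots and cables. The task is to bring every robot to its goal while minimizing the longest distance traveled, or equivalently the arrival time of the team. Teshnizi and Shell treated $k=2$ by graph search. We give an exact algorithm for every $k$ that takes $N^{O(\log k)}$ steps on a real RAM, where $N$ is the combinatorial size of the instance. Under the Exponential Time Hypothesis (ETH), no algorithm in the bit model runs in time $N^{o(\log k)}$, even if it need only approximate the optimum within a factor $k^{1-\zeta}$ for a fixed $\zeta>0$. A little spare cable removes this barrier. If each cable may be lengthened by a factor $1+\varepsilon$, a plan no costlier than the original optimum can be found in a number of real RAM steps polynomial in $N$ and $1/\varepsilon$. If several ropes meet at one robot, the problem is NP-hard.

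## 1 Introduction

On steep ground, a robot tied to its companions can be held when it slips, and it needs no fixed anchor. Teshnizi and Shell (2021) took the mountaineers' rope team as the model for such a system and studied a team of two. Their central observation is that cable consumption is convex when both robots follow taut paths in step. A planner therefore needs to check the cable only at the beginning and the end of the motion.

What remains is to choose how each robot winds among the obstacles. They make this choice by A\* search, for which they give no bound on the running time. The choice is harder for a full team. Each robot can have exponentially many plausible routes, and each route restricts those of the neighbors on the rope. Even with polynomially many candidates per robot, trying all combinations would take $N^{\Theta(k)}$ time.

This paper determines how the difficulty grows with the team. We keep the model of Teshnizi and Shell: point robots in the plane, with robots and cables free to pass over one another. We prove four results, in which upper bounds count real RAM steps.

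- An optimal plan for $k$ robots can be computed in $N^{O(\log k)}$ steps (Theorem 4).
- Under ETH, time $N^{o(\log k)}$ is impossible in the bit model, even for very coarse approximation (Theorem 6).
- With cables longer by a factor $1+\varepsilon$, the original optimum can be matched in $\mathrm{poly}(N,1/\varepsilon)$ steps, for any team size (Theorem 5).
- If the rope may branch, optimal planning is NP-hard (Theorem 7).

Optimal planning for a rope team thus has intermediate complexity. It is not polynomial unless ETH fails, and it is not NP-hard unless a real RAM can solve all of NP in quasi-polynomial time.

The algorithm summarizes a run of consecutive robots by one of polynomially many states and by three numbers. Two numbers measure the cable needed at the ends of the run, and the third measures its latest arrival. Dynamic programs that track several real criteria usually have exponentially large tables. Our main argument shows that here only $N^{O(\log k)}$ triples are undominated. For the lower bound, we build a rope that passes a sum of about $\log k$ chosen numbers from one of its ends to the other.

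## 2 Related Work

For one robot tied to a fixed base, polynomial algorithms are due to Xavier (1999) and Brass et al. (2015). Kim et al. (2014) and Salzman and Halperin (2015) search graphs augmented with homotopy information. Yang et al. (2022) prove that the admissible configurations of such a robot form a convex set, and Battocletti et al. (2025) model that set inside the universal cover.

Hert and Lumelsky (1996) and Zhang and Pham (2019) consider many robots, each tied to its own base, and their concern is entanglement. Chambers et al. (2010) compute the shortest leash that lets two agents follow *given* curves among obstacles. The closest work is that of Teshnizi and Shell (2021). Our Lemma 1 is their convexity reduction, stated for $k$ robots and derived from standard facts about nonpositive curvature. We know of no published complexity bound for rope teams of arbitrary size.

Several tools are borrowed. The triangulated universal cover comes from Hershberger and Snoeyink (1994). Lemma 3 rests on the distinction between open and closed hourglasses (Guibas and Hershberger 1989), and our types imitate the cone types of Cannon (1984). Keeping only undominated partial solutions goes back to Nemhauser and Ullmann (1969). Logarithmic exponents arising from halving arguments are familiar from parametric shortest paths (Gusfield 1980). Grouping the choices of a hard instance into a few long lists is the device of Pătraşcu and Williams (2010).

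## 3 Problem statement

The free space $W\subset\mathbb R^2$ is a compact connected region bounded by disjoint simple polygons with $n$ vertices in total. An unbounded free space can be clipped to a large box, since projection onto the box lengthens no curve. We write $\mathbb I=[0,1]$.

**Definition 1 (Rope team problem).** An instance consists of $W$ and, for some $k\ge2$:

- starts $r_1,\dots,r_k\in W$ and goals $g_1,\dots,g_k\in W$;
- cable lengths $\ell_1,\dots,\ell_{k-1}>0$;
- polygonal initial cables $c_i^0:\mathbb I\to W$ from $r_i$ to $r_{i+1}$, of length at most $\ell_i$.

A *solution* consists of paths $\tau_i:\mathbb I\to W$ from $r_i$ to $g_i$ for which there are continuous cable motions $c_i:\mathbb I^2\to W$ with $c_i(0,\cdot)=c_i^0$. For every $s$, the curve $c_i(s,\cdot)$ must join $\tau_i(s)$ to $\tau_{i+1}(s)$ and have length at most $\ell_i$.

**Definition 2 (Distance optimality).** The *cost* of a solution is the greatest length of any $\tau_i$. The least cost is denoted $\mathrm{OPT}$.

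Let $N$ be $n+k$ plus the number of segments in the initial cables. As is customary for Euclidean shortest paths, our algorithms use a real RAM, where arithmetic operations, square roots and comparisons each take one step. Logarithms are to base 2.

## 4 The solution concept

We first remove time from the problem. We then show that the infinite space of homotopy classes has a description of polynomial size.

Let $\pi:\widetilde W\to W$ be the universal cover, with its path metric $d$. Triangulate $W$ using only its vertices and lift the triangulation. Triangles are closed. We use the following standard facts (Bridson and Haefliger 1999, Chapters II.1, II.2, II.4 and II.5; Hershberger and Snoeyink 1994).

- **(F1)** $\widetilde W$ is a CAT(0) space. Any two points are joined by a unique geodesic $[p,q]$, which depends continuously on them. The distance between two geodesics, each parameterized on $\mathbb I$ at constant speed, is a convex function of the parameter.
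- **(F2)** The lifted triangles form a tree under adjacency along edges. If $\Delta'$ lies on the tree path from $\Delta$ to $\Delta''$, every curve from $\Delta$ to $\Delta''$ meets $\Delta'$.
- **(F3)** A geodesic is polygonal and changes direction only at lifted vertices, called its *bends*. It can be computed in polynomial time from the tree path between triangles containing its ends.

Lift the whole initial rope as one curve. This gives lifts $\tilde r_1,\dots,\tilde r_k$ of the starts.

**Definition 3 (Placement).** A *placement* is a choice of $x_i\in\pi^{-1}(g_i)$ for every $i$, with $d(x_i,x_{i+1})\le\ell_i$ for all $i<k$. Its cost is $\max_i d(\tilde r_i,x_i)$.

**Lemma 1.** *Every solution yields a placement of no greater cost. For every placement, the projections of the constant-speed geodesics $[\tilde r_i,x_i]$ give a solution of the same cost.*

*Proof.* Lift the cable motions of a solution, starting from the lifted rope. The lift of $\tau_i$ ends at a point $x_i$ over $g_i$, and the lifted final cable joins $x_i$ to $x_{i+1}$. This proves the first claim.

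For the second, begin by tightening each cable while the robots stand still. To do so, replace a growing prefix of its lift by a geodesic, which never increases its length. Then move all robots along their geodesics with a common parameter, keeping the cables geodesic. By (F1) this motion is continuous, and cable $i$ is never longer than $\max\{d(\tilde r_i,\tilde r_{i+1}),d(x_i,x_{i+1})\}\le\ell_i$. ∎

### 4.1 Few shapes and few types

Say that $p$ *sees* $q$ if $[p,q]$ has no bend.

**Lemma 2.**

*(a) A bend of $[p,q]$ is a bend of $[p',q']$ whenever $p',q'$ are close enough to $p,q$.*

*(b) If $p$ sees no point of a triangle $\Delta$, then all geodesics from $p$ to $\Delta$ have the same first bend. They also pass through a common vertex that sees a point of $\Delta$.*

*Proof.* (a) Take a small ball around the bend $v$ that contains no other vertex, and a short arc of $[p,q]$ around $v$ inside that ball. The corresponding arcs of $[p',q']$ converge to it uniformly. They eventually lie in the ball and are not straight, so they bend at $v$.

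(b) Let $v$ be the first bend of $[p,q]$. By (a), the geodesic $[p,q']$ bends at $v$ for $q'$ near $q$. It begins with the straight piece $[p,v]$, so $v$ is its first bend too. The first bend is thus locally constant on $\Delta$, hence constant. If $v$ sees no point of $\Delta$, repeat the argument from $v$. The process stops because a geodesic has finitely many bends. ∎

Write $\delta(\Delta,\Delta')$ for the distance between the centroids of two lifted triangles.

**Definition 4 (Shape).** The *shape* $\langle\Delta,\Delta'\rangle$ is the function on $\pi\Delta\times\pi\Delta'$ given by
$$(\pi p,\pi q)\longmapsto d(p,q)-\delta(\Delta,\Delta'),\qquad p\in\Delta,\ q\in\Delta'.$$

Deck transformations preserve shapes.

**Lemma 3.**

*(a) There are $O(n^8)$ shapes.*

*(b) If $\Delta'$ lies on the tree path from $\Delta$ to $\Delta''$, then $\langle\Delta,\Delta'\rangle$ and $\langle\Delta',\Delta''\rangle$ determine both $\langle\Delta,\Delta''\rangle$ and the number $\delta(\Delta,\Delta'')-\delta(\Delta,\Delta')-\delta(\Delta',\Delta'')$.*

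*(c) Equality of two shapes, each given by a tree path, can be tested in polynomial time.*

*Proof.* (a) Call $(\Delta,\Delta')$ *visible* if a point of $\Delta$ sees a point of $\Delta'$. The sight line projects to a segment in $W$. How a directed line passes through the triangulation depends only on which vertices lie to its left, on it, and to its right. There are $O(n^2)$ such patterns. The pattern and the triangles $\pi\Delta,\pi\Delta'$ determine the pair up to a deck transformation. So there are $O(n^4)$ visible pairs up to deck transformations.

Now suppose the pair is not visible. Fix $p,p_0\in\Delta$. For $q\in\Delta'$, Lemma 2(b) gives a common bend $z$ of $[p,q]$ and $[p_0,q]$. By Lemma 2(a), for all $q'$ near $q$,
$$d(p,q')-d(p_0,q')=d(p,z)-d(p_0,z).$$
The left side is therefore locally constant, hence constant, on $\Delta'$. Fixing $q_0\in\Delta'$, we obtain
$$d(p,q)=d(p,q_0)+d(p_0,q)-d(p_0,q_0).$$
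Applying Lemma 2(b) to $q_0$ and to $p_0$ gives
$$d(p,q)=d(p,u)+d(v,q)+\text{constant},$$
where the vertex $u$ sees a point of $\Delta$ and the vertex $v$ sees a point of $\Delta'$. By the count of visible pairs, there are $O(n^4)$ possibilities for each of these two functions. The normalization at the centroids fixes the constant.

(b) By (F2), $d(p,q)=\min_{z\in\Delta'}\,(d(p,z)+d(z,q))$ for $p\in\Delta$ and $q\in\Delta''$. Both claims follow.

(c) Consider pairs $(p,q)\in\mathbb R^4$. Remove those for which $p$ or $q$ is collinear with two vertices of $W$, or $p$ and $q$ are collinear with one vertex. Since the dimension is fixed, polynomially many open cells remain, and a sample point from each can be found in polynomial time (Basu et al. 2006).

For a pair in such a cell, the end segments of the geodesic contain no vertex except the adjacent bend. They stay unobstructed under small perturbations. Together with Lemma 2(a), this shows that the sequence of bends is constant on the cell. On each cell of its domain, a shape therefore has the form $|p-q|+c$ or $|p-u|+|v-q|+c$. The formula can be read off at the sample point using (F3). Two such formulas agree on an open set only if they are identical. Shapes are continuous, so it suffices to compare them cell by cell. ∎

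The *core* is the set of triangles that meet the lifted initial rope. It is a subtree with $O(N^2)$ nodes, because a segment meets at most one lift of each triangle. Root the tree at a core triangle $\Delta_0$, and define the *height* $h(\Delta)=\delta(\Delta_0,\Delta)\ge0$. A triangle is *below* $\Delta$ if it equals $\Delta$ or descends from it.

**Definition 5 (Type).** Each core triangle has a *type* of its own. For $\Delta$ outside the core, let $G$ be its last ancestor in the core. The type of $\Delta$ consists of $G$, the shape $\langle G,\Delta\rangle$, and the projection of the edge that $\Delta$ shares with its parent.

By Lemma 3(a), there are $N^{O(1)}$ types.

**Lemma 4.** *Let $\Delta$ and $\Delta^*$ have the same type, and let $\phi$ be the deck transformation taking $\Delta$ to $\Delta^*$. Then $\phi$ maps the subtree below $\Delta$ onto the subtree below $\Delta^*$ and preserves types. On this subtree, it changes $h$ and all the functions $d(\tilde r_i,\cdot)$ by one common constant.*

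*Proof.* For core triangles, $\phi$ is the identity. Otherwise $\phi$ matches the parent edges, and hence the subtrees. It preserves types by Lemma 3(b). For $y$ in a core triangle and $x$ in a triangle below $\Delta$, (F2) gives
$$d(y,x)=\min_{p\in G,\ q\in\Delta}\big(d(y,p)+d(p,q)+d(q,x)\big).$$
Replacing $\Delta,q,x$ by their images changes only the middle term. Since $\langle G,\Delta\rangle=\langle G,\Delta^*\rangle$, the change is $\delta(G,\Delta^*)-\delta(G,\Delta)$. Take $y$ to be $\tilde r_i$ or the centroid of $\Delta_0$. ∎

### 4.2 Three numbers for a run of robots

For each $i$, fix a triangle of $W$ containing $g_i$. Every lift $x_i$ of $g_i$ lies in exactly one lift of that triangle, its *home* $\Delta(x_i)$.

To break ties, we use a formal positive infinitesimal $\eta$. A number $x+m\eta$ is stored as the pair $(x,m)$ and compared lexicographically.

**Definition 6 (Party).** A *party* is a tuple $(\Delta;x_i,\dots,x_j)$, where the $x_m$ are lifts of the goals with homes below $\Delta$, and $d(x_m,x_{m+1})\le\ell_m$ for $i\le m<j$. Its *state* is
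$$(i,j,\theta,\sigma,\sigma')=\big(i,\ j,\ \text{type of }\Delta,\ \langle\Delta,\Delta(x_i)\rangle,\ \langle\Delta,\Delta(x_j)\rangle\big).$$
The *size* of this state is $j-i+1$. The party's *vector* $(a,b,e)$ is given by
$$a=h(\Delta(x_i))-h(\Delta),\qquad b=h(\Delta(x_j))-h(\Delta),$$
$$e=\max_{i\le m\le j}\big(d(\tilde r_m,x_m)+m\eta\big)-h(\Delta).$$

Placements are exactly the parties of size $k$ at $\Delta_0$, and the cost of a placement is the real part of $e$. By Lemma 4, a party can be *transported* to any triangle of the same type without changing its state or its vector.

**Lemma 5.** *For $p\in\Delta$, the quantity $d(p,x_i)-a$ depends only on $\pi p$ and $(i,\theta,\sigma)$. Likewise, $d(p,x_j)-b$ depends only on $\pi p$ and $(j,\theta,\sigma')$.*

*Proof.* We have $d(p,x_i)=\sigma(\pi p,g_i)+\delta(\Delta,\Delta(x_i))$. By Lemma 3(b), $\theta$ determines $\langle\Delta_0,\Delta\rangle$. By the same lemma, that shape and $\sigma$ determine $a-\delta(\Delta,\Delta(x_i))$. The other end is symmetric. ∎

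## 5 The Planning Algorithm

### 5.1 Assembling parties

We first list the states. Search downward from $\Delta_0$, expanding only the first triangle found of each type. By Lemma 4, this finds a representative of every type.

Below each representative $\Delta$, search again, expanding $\Delta'$ only if the pair consisting of its type and $\langle\Delta,\Delta'\rangle$ is new. By Lemmas 3(b) and 4, that pair determines the corresponding pairs for its children. So this search finds a witness for every $(\theta,\sigma)$ that occurs. Both searches take polynomial time.

We list all tuples $(i,j,\theta,\sigma,\sigma')$ in which $(\theta,\sigma)$ and $(\theta,\sigma')$ have witnesses over the triangles fixed for $g_i$ and $g_j$. It does no harm if some of these states have no party. Parties are built by three operations.

**Start.** The party $(\Delta(x_i);x_i)$ has a state and a vector that depend only on $i$ and the type of $\Delta(x_i)$.

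**Climb.** A party at $\Delta$ is also a party at its parent $\Delta^+$. All three coordinates increase by the *same* number, $h(\Delta)-h(\Delta^+)$.

For each representative $\Delta^+$, each child $\Delta$, and each state with the type of $\Delta$, draw an arc of this weight to the resulting state. That state is determined by Lemma 3(b). By transport, every climb is described by an arc, and every party can follow every arc leaving its state.

This graph has no negative cycle. Read backward, such a cycle would lead from a triangle to a descendant of the same type and smaller height. By Lemma 4, the descent could be repeated forever with the same loss of height, contradicting $h\ge0$. Cheapest climbing paths, possibly empty, can therefore be computed in polynomial time.

**Join.** Take parties for $i,\dots,m$ and for $m+1,\dots,j$ at the same triangle $\Delta$, with vectors $(a,b,e)$ and $(a',b',e')$. We allow them to be concatenated if
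$$\min_{p\in\Delta}\big(d(x_m,p)+d(p,x_{m+1})\big)\le\ell_m. \tag{1}$$
By the triangle inequality, the result is a party. Its vector is $(a,b',\max\{e,e'\})$, and its state is determined by the two given states.

By Lemma 5, condition (1) reads $b+a'\le\lambda$, where $\lambda$ depends only on the two states. We compute $\lambda$ from the witnesses. This takes polynomial time, since $\Delta$ splits into polynomially many convex polygons on each of which the minimand has the form $|p-u|+|p-v|+c$.

**Definition 7 (Derivation).** An *initial vector* of a state is obtained by a start followed by a cheapest climbing path to that state. A *rule* $\rho$ consists of a join of two states $Y,Z$, with constant $\lambda$, followed by a cheapest climbing path, of weight $w$, to a state $X$. Applied to vectors $t=(a,b,e)$ of $Y$ and $t'=(a',b',e')$ of $Z$, it gives the vector
$$\rho(t,t')=\big(a+w,\ b'+w,\ \max\{e,e'\}+w\big)\qquad\text{provided that } b+a'\le\lambda. \tag{2}$$
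We call the proviso the *guard*. A vector is *derived* if it is obtained from initial vectors by rules. It is *efficient* if no different derived vector of its state is at most as large in all three coordinates.

Let $R=N^{O(1)}$ bound the total number of states, initial vectors and rules.

> **Algorithm 1**
>
> 1. Construct the states, initial vectors and rules.
> 2. Process the states $X$ in order of increasing size.
>    - If $X$ has size 1, its candidates are its initial vectors.
>    - Otherwise, apply every rule for $X$ to all pairs of stored vectors that satisfy its guard.
>    - Store the coordinatewise minimal candidates, with one derivation for each.
> 3. Among states of size $k$ with the type of $\Delta_0$, choose a stored vector of least $e$. If there is none, report that no solution exists.
> 4. Recover its placement and return the paths of Lemma 1.

Decreasing the arguments in (2) preserves the guard and does not increase the result. By induction on size, the stored vectors are exactly the efficient ones.

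**Theorem 1 (Soundness).** *Every derived vector of a state belongs to a party with that state. The party can be recovered from the derivation in polynomial time.*

*Proof.* Each operation produces a party, once its arguments have been transported to suitable triangles. For the recovery, begin at a representative of the final type and read the derivation from the top. Each climbing arc specifies a step to a child, and each start specifies a lifted goal. There are fewer than $2k$ climbing paths, each of polynomial length. ∎

**Theorem 2 (Completeness).** *For every party, some derived vector of its state is coordinatewise at most the party's vector.*

*Proof.* We use induction on size. Let $\Delta'$ be the lowest common ancestor of the homes. The party arises by climbing from $\Delta'$. For size 1, the party at $\Delta'$ is a start.

For larger sizes, the tree path between some consecutive homes $\Delta(x_m)$ and $\Delta(x_{m+1})$ contains $\Delta'$. Otherwise all homes would lie below a single child of $\Delta'$. By (F2), the geodesic $[x_m,x_{m+1}]$ meets $\Delta'$, so (1) holds there. The party at $\Delta'$ is thus a join of two smaller parties, to which the induction hypothesis applies.

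In both cases, substituting a cheapest climbing path does not increase the vector. ∎

### 5.2 The tables stay small

It remains to count the efficient vectors. The argument uses only the form of (2).

We identify an efficient vector with its stored derivation, whose left and right children are again efficient. Write $t\preceq t'$ if $a(t)\le a(t')$ and $b(t)\le b(t')$. Call two vectors *comparable* if this holds in one direction or the other. The relation ignores $e$.

**Lemma 6.** *The efficient vectors of a state of size $s$ can be colored with at most $R^{1+\log s}$ colors so that any two of the same color are comparable.*

*Proof.* For $s=1$, give all vectors different colors. Otherwise, color $\rho(t_1,t_2)$ by the rule $\rho$ together with the color of its smaller child, taking the left child in a tie. That child has size at most $s/2$, which gives the bound on the number of colors.

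Let $t=\rho(t_1,t_2)$ and $t'=\rho(t_1',t_2')$ have the same color, with $e(t)\le e(t')$. By symmetry, suppose the left child supplied the color. Then $t_1$ and $t_1'$ are comparable by induction.

Suppose $t_1\preceq t_1'$. Then $a(t)\le a(t')$, and $\rho(t_1,t_2')$ satisfies its guard. Its first two coordinates are $a(t)$ and $b(t')$, and its third is at most $e(t')$. Efficiency of $t'$ forces $a(t)=a(t')$. Two vectors with equal $a$ are comparable.

Suppose instead that $t_1'\preceq t_1$. Then $a(t')\le a(t)$, and $\rho(t_1',t_2)$ satisfies its guard. Its first two coordinates are $a(t')$ and $b(t)$, and its third is at most $e(t')$. Efficiency of $t'$ forces $b(t')\le b(t)$. Hence $t'\preceq t$. ∎

Put $f=R^{1+\log k}$. Lemma 6 alone does not bound the tables, because a single color could contain a long trade-off between cable and time. To control this, we follow the robot that attains the maximum in $e$.

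The two children of a derivation have different values of $e$, since their coefficients of $\eta$ differ. We say that the derivation *leans* toward the child with the larger value. A *zigzag* is an efficient vector of the form $\rho(u,\rho'(z,v))$ that leans right and whose right child leans left. Its coordinate $e$ comes from the middle part $z$ alone.

**Lemma 7.** *There are at most $R^2f^2$ zigzags over all states.*

*Proof.* We show that a zigzag is determined by its two rules and the colors of $u$ and $v$. Suppose
$$t=\rho(u,\rho'(z,v))\quad\text{and}\quad t'=\rho(u',\rho'(z',v'))$$
agree in these data, with $e(t)\le e(t')$. By Lemma 6, we can choose $u^*\in\{u,u'\}$ with $u^*\preceq u$ and $u^*\preceq u'$. Choose $v^*\in\{v,v'\}$ in the same way, and put
$$t^*=\rho(u^*,\rho'(z,v^*)).$$
Both guards hold because they hold for $t$. The coordinate $a(t^*)$ depends only on $u^*$ and the rules, and $b(t^*)$ only on $v^*$ and the rules. So $t^*\preceq t$ and $t^*\preceq t'$.

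After the weights of the rules are added, $z$ contributes exactly $e(t)$ to the maximum defining $e(t^*)$. Each of $u,v$ would contribute less than $e(t)$, and each of $u',v'$ less than $e(t')$.

If $e(t)<e(t')$, it follows that $e(t^*)<e(t')$, contradicting the efficiency of $t'$. Hence $e(t)=e(t')=e(t^*)$. Now $t^*$ is at most both $t$ and $t'$ in every coordinate. By efficiency, all three vectors are equal. ∎

**Theorem 3.** *Every state has at most $4R^{5+3\log k}$ efficient vectors.*

*Proof.* States of size 1 have at most $R$. For a larger state, consider an efficient vector $t=\rho(t_1,t_2)$ that leans right. By (2),
$$e(t)-b(t)=e(t_2)-b(t_2).$$
By passing to right children, we reach a zigzag or an initial vector without changing $e-b$. So this difference takes at most $R+R^2f^2$ values, by Lemma 7.

Two efficient vectors of one state with the same color and the same $e-b$ are ordered in all three coordinates, and hence are equal. At most $f(R+R^2f^2)$ efficient vectors therefore lean right. The mirror argument gives the same bound for those that lean left. The total is at most $4R^2f^3$. ∎

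**Theorem 4.** *On a real RAM, Algorithm 1 returns a distance optimal solution of the rope team problem, or correctly reports that none exists, in $N^{O(\log k)}$ steps.*

*Proof.* Correctness follows from Lemma 1 and Theorems 1 and 2. Let $F$ be the bound in Theorem 3. The algorithm generates $O(RF^2)$ candidates and can prune them by pairwise comparison. All other work is polynomial. ∎

## 6 From Paths to Trajectories

The schedule that Teshnizi and Shell give for a pair also serves the team. As in their model, the cables are kept taut, and the robots have a common top speed and can change velocity instantly. We scale that speed to 1.

**Corollary 1.** *A time optimal execution can be computed in $N^{O(\log k)}$ real RAM steps.*

*Proof.* Let every robot traverse its returned path at constant speed during the interval $[0,\mathrm{OPT}]$. No robot exceeds unit speed, and the cable bounds hold by Lemma 1. In any solution some robot travels at least $\mathrm{OPT}$, so no execution finishes earlier. ∎

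## 7 Discussion of the Method: The Impact of Spare Cable

Large tables arise only from fine distinctions between cable requirements. With some spare cable, those distinctions can be ignored.

**Theorem 5.** *Given a solvable instance and $0<\varepsilon\le1$, one can compute a solution for the cable lengths $(1+\varepsilon)\ell_i$ whose cost is at most the optimum for the lengths $\ell_i$. This takes $\mathrm{poly}(N,1/\varepsilon)$ real RAM steps.*

*Proof.* Increase the guard of each join across cable $m$ by $\varepsilon\ell_m$. These are exactly the rules for the lengthened cables, so Theorem 1 applies to them.

By Lemma 5, a state and a vector determine the numbers $\bar a=d(x_i,\Delta)$ and $\bar b=d(x_j,\Delta)$. They are nonnegative and differ from $a$ and $b$ by computable constants of the state. We change the pruning step as follows, ignoring $\bar a$ when $i=1$ and $\bar b$ when $j=k$.

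- Discard candidates with $\bar a>(1+\varepsilon)\ell_{i-1}$ or $\bar b>(1+\varepsilon)\ell_j$.
- Place the others in a grid with spacing $\varepsilon\ell_{i-1}/k$ for $\bar a$ and $\varepsilon\ell_j/k$ for $\bar b$.
- In each grid cell, keep one candidate of least $e$.

Each table now has $O(k^2/\varepsilon^2)$ entries, which gives the running time.

Take an optimal derivation for the original lengths and realize it as in Theorem 1. Consider one of its parties, at $\Delta$, with $i>1$. Cable $i-1$ is joined at $\Delta$ or at an ancestor of it. By (1) and (F2), this party has $\bar a\le\ell_{i-1}$. Similarly, $\bar b\le\ell_j$ if $j<k$.

We claim that each node of size $s$ in this derivation has a stored substitute in its state. The substitute has no larger $e$, and its relevant coordinates $a,b$ are larger by at most $s$ grid spacings.

The claim is immediate for $s=1$. At a join across cable $m$, substituting both children increases the left side of the guard by at most $s\varepsilon\ell_m/k\le\varepsilon\ell_m$. The relaxed guard therefore holds. The resulting candidate has errors of at most $s-1$ spacings, so it is not discarded. Passing to the entry kept in its cell adds at most one spacing and does not increase $e$. At the root, the claim proves the theorem. ∎

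## 8 Why is the rope team problem difficult?

The exponent in Lemma 6 gains a constant each time the rope doubles. We now show that a rope can really exploit each doubling to carry one more summand.

ETH asserts that, for some $c>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{c\nu})$. The sparsification lemma (Impagliazzo et al. 2001) and the textbook reduction to Subset Sum give the following consequence.

- **(SS)** For some $c_0>0$, Subset Sum on $m$ positive integers of $O(m)$ bits cannot be solved in time $O(2^{c_0m})$.

Our free spaces will be thin corridors around a graph. A walk in a graph is *reduced* if it never immediately retraces an edge. Every homotopy class of walks has a unique reduced member, which is also its shortest.

**Lemma 8.** *Let $\Gamma$ be a finite connected union of axis-parallel segments with integer endpoints. For an integer $L\ge1$, put $\gamma=1/(4L+4)$ and $W=\Gamma+[-\gamma,\gamma]^2$. The inclusion of $\Gamma$ in $W$ is a homotopy equivalence. A path in $W$ of length at most $x$ between integer points is homotopic to a reduced walk in $\Gamma$ of length at most $2x$. If $x\le L$ is an integer, that walk has length at most $x$.*

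*Proof.* Let $\varphi:\mathbb R\to\mathbb R$ equal $z$ on $[z-\gamma,z+\gamma]$ for every integer $z$, and be affine between these intervals. Applied to both coordinates, it maps each thickened segment onto that segment and fixes integer points. The straight homotopy to the identity stays in $W$, and it keeps points of $\Gamma$ in $\Gamma$. This gives the homotopy equivalence.

The map has Lipschitz constant $1+1/(2L+1)$. The length bounds follow, since reduced walks between integer points have integer length. ∎

### 8.1 A rope that carries a sum

Take a Subset Sum instance with $m$ items and split them into $D$ groups of at most $\lceil m/D\rceil$ items. Let $S_t$ be the set of subset sums of group $t$, each increased by 1. Let $Q$ be the target plus $D$. The question becomes whether
$$s_1+\dots+s_D=Q\quad\text{for some } s_t\in S_t. \tag{3}$$
We may assume that $\sum_t\min S_t\le Q\le\sum_t\max S_t$. Put $B=1+\max\bigcup_tS_t$ and $H=2^{D+3}B$.

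A *gadget of level $t$*, with its *base* at the origin, has three kinds of part.

- A *rail* runs from $(0,0)$ to $(\max S_t,0)$.
- For each $s\in S_t$, a *rung* runs from $(s,0)$ to $(s,H-s)$.
- A staircase, the *ridge*, runs from $(0,H)$ through the tops of the rungs to $(B,H-B)$. Between consecutive points it goes first right and then down.

The route from the base to the top of rung $s$, along the rail and that rung, has length $H$ for every $s$. It meets the ridge at distance $2s$ from the left end and $2B-2s$ from the right end.

Two *connectors* leave the ends of the ridge. The left one runs horizontally and then up to $(-2^tB,H+1)$. The right one does the same to $(2^tB,H+1)$. Each has length $w_t=2^tB+1$.

Begin with a gadget of level $D$ based at a point $o$. For $t>1$, the far end of each level-$t$ connector is the base of a gadget of level $t-1$. The level-1 connectors end in *tips* $z_1,\dots,z_J$, numbered from left to right, where $J=2^D$. Call the resulting graph $\Gamma_0$.

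The part that grows from a level-$t$ base extends at most $(2^{t+1}-2)B$ to either side of it, so the drawing has no crossings. Every cycle contains two rungs and is therefore longer than $H$.

A *selection* chooses one rung in each gadget. Its *tree* consists of the chosen rungs, the parts of the rails leading to them, and all ridges and connectors. All selection trees have the same total length, which we call $\Lambda$.

Set $z_0=z_{J+1}=o$ and $C_t=\sum_{u=1}^t(H+w_u)$. Define
$$\lambda_0=C_D+2Q,\qquad \lambda_J=C_D+2DB-2Q.$$
If the branches to consecutive tips $z_i,z_{i+1}$ separate at level $t$, define
$$\lambda_i=2w_t+2C_{t-1}+2tB.$$
A *tour* is a concatenation of walks from $z_i$ to $z_{i+1}$, for $0\le i\le J$, where walk $i$ has length at most $\lambda_i$.

**Lemma 9.** *$\Gamma_0$ has a contractible tour if and only if (3) has a solution. In that case, some selection tree contains a tour.*

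*Proof.* In a selection tree, the distance from a level-$t$ base to its leftmost tip is $C_t$ plus twice the sum of the rung labels on the way. The distance to its rightmost tip is $C_t+2tB$ minus twice the corresponding sum.

Choose the same rung $s_t$ in every gadget of level $t$. The labels then cancel between consecutive tips, whose distance in the tree is exactly $\lambda_i$. The first and last distances are
$$C_D+2\sum_ts_t\qquad\text{and}\qquad C_D+2DB-2\sum_ts_t .$$
If the $s_t$ solve (3), we have a tour inside a tree, and it is contractible. Whether or not they solve (3), these paths cover the tree exactly twice. Hence $\sum_i\lambda_i=2\Lambda$.

Conversely, a contractible tour lifts to a closed walk in the universal cover of $\Gamma_0$, which is a tree. It traverses each edge that it uses there at least twice. Its image in $\Gamma_0$ is therefore a connected subgraph of total length at most $\Lambda$ that contains $o$ and all tips.

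The connectors are bridges, so this subgraph contains all of them. Within each gadget, it must join the base to both ends of the ridge, which requires a whole rung. Two whole rungs have total length more than $2(H-B)>H+2B$. With exactly one, the subgraph must also contain the rail leading to it and the whole ridge, for a total of $H+2B$. The bound $\Lambda$ thus forces the subgraph to be a selection tree.

The distances between consecutive $z_i$ in that tree sum to $2\Lambda$, and each is at most $\lambda_i$. So each equals $\lambda_i$. Equality for $i=0$ says that the rung labels on the leftmost branch sum to $Q$. ∎

We amplify this distinction by repeating the tour.

**Theorem 6.** *Assume ETH and fix $0<\zeta<1$. No algorithm approximates $\mathrm{OPT}$ within a factor $k^{1-\zeta}$ in time $F(k)N^{o(\log k)}$, for any function $F$. None does so in time $N^{o(\log N)}$. This holds even if the running time has a further factor polynomial in the bit length of the input, $W$ is rectilinear, and all robots start at one point.*

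*Proof.* Let $\Gamma$ consist of $\Gamma_0$ and its reflection through $o$. The two copies meet only at $o$. Thicken $\Gamma$ as in Lemma 8, with $L=\max_i\lambda_i$.

The rope is to make $M$ tours, alternating between the two copies. Its successive goals are $o$, the tips of the first copy, $o$, the tips of the second copy, $o$, and so on. Each tour uses cables of lengths $\lambda_0,\dots,\lambda_J$. Thus $k=M(J+1)+1$. All robots start at $o$, and the initial cables are constant curves.

Suppose (3) has a solution. The two selection trees from Lemma 9 together form a tree. Lifting it through the common start gives a placement, so
$$\mathrm{OPT}\le C_D+2DB\le2DH. \tag{4}$$

Suppose (3) has no solution, and take any solution of the planning problem. By Lemma 8, each final cable is homotopic to a reduced walk that obeys the same length bound.

Passing from the base of a gadget to its ridge takes length at least $H$. Hence $\lambda_i$ exceeds the graph distance between its two goals by at most $2DB<H$. Since every cycle is longer than $H$, each of these reduced walks is a simple path. In particular, it stays in its own copy of $\Gamma_0$.

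The final rope thus gives $M$ tours, none of them contractible by Lemma 9. Each reduces to a closed walk of length at least $H$. Consecutive tours lie in different copies, so no cancellation occurs between them. The reduced walk of the whole rope has length at least $MH$.

The final rope is also homotopic to the reverse of $\tau_1$ followed by $\tau_k$, a path of length at most twice the cost. Lemma 8 gives
$$\mathrm{OPT}\ge MH/4. \tag{5}$$

Take $M=2^{qD}$ with $q=\lceil2/\zeta\rceil$, and let $D\ge7$. Then $k\le2^{(q+1)D+1}$, so
$$k^{1-\zeta}\le2M/2^D<M/(8D).$$
An approximation within $k^{1-\zeta}$ therefore distinguishes (4) from (5), and decides Subset Sum.

The instance has $\log k=O(D)$ and $N\le2^{m/D+O(D)}$, and its numbers have $O(m+D)$ bits. For a large constant $D$, an algorithm of the first kind would solve Subset Sum in time $O(2^{\epsilon_Dm})$, including the reduction, where $\epsilon_D\to0$ as $D$ grows. For $D=\lceil\sqrt m\rceil$ we have $N=2^{O(\sqrt m)}$, so an algorithm of the second kind would take time $2^{o(m)}$. Both contradict (SS). ∎

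ETH concerns the bit model, while Theorem 4 counts real RAM steps. The reduction itself works in either model. An exponent $o(\log k)$ on a real RAM would solve Subset Sum on that machine in $O(2^{\epsilon m})$ steps for every $\epsilon>0$.

### 8.2 Branching ropes

The algorithm relies on a run of robots having only two ends. Definition 1 and Lemma 1 extend unchanged to cables that form a tree, but the complexity changes.

**Theorem 7.** *If the cables may form a tree, deciding whether $\mathrm{OPT}$ is at most a given bound is NP-hard. This holds even when the tree consists of ropes of four cables that share one end robot.*

*Proof.* Take a 3-SAT formula on variables $1,\dots,\nu-1$, with three distinct variables in every clause. Let $\Gamma$ consist of the boundaries of the squares $[t-1,t]^2$ for $1\le t\le\nu$, together with a tail from $y=(-2\nu,0)$ to the origin. The corners $(t,t-1)$ and $(t-1,t)$ represent the two literals of variable $t$. Thicken $\Gamma$ with $L=4\nu+4$.

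All robots start at the origin, with constant initial cables. One robot, the leader, has goal $(\nu,\nu)$. Each clause has a rope whose goals are $y$, its three literals in order of their variables, and the leader's goal. The four cable lengths exceed the graph distances between these goals by $0,2,2,0$. Their total is $4\nu+4$. We claim that $\mathrm{OPT}\le2\nu$ exactly when the formula is satisfiable.

Suppose the cost is at most $2\nu$. By Lemma 8, the leader's path reduces to a monotone staircase. We declare the literals on it true. The paths to $y$ reduce to the tail. In the covering tree, each final rope thus gives a walk between the ends of the lifted *spine*, which consists of the tail and the staircase and has length $4\nu$. A clause with three false literals would require visiting three distinct vertices off the spine. This takes length at least $4\nu+6$, so every clause is satisfied.

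Conversely, lift the spine of a satisfying assignment. Place the leader, the robots with goal $y$, and the robots of true literals on it. A false literal of variable $t$ can be placed next to the lift of $(t-1,t-1)$, using two extra units of the following cable. It can instead be placed next to the lift of $(t,t)$, using two extra units of the preceding cable.

Charge a false first literal to the second cable, and a false third literal to the third cable. If the middle literal is false, at least one of these two cables is still uncharged, and we use it. This gives a placement of cost at most $2\nu$. ∎

## 9 Conclusion

For point robots in the plane whose cables are obstructed only by polygonal obstacles, optimal planning for a rope team takes $N^{O(\log k)}$ real RAM steps. Under ETH, no bit-model algorithm achieves an exponent $o(\log k)$. Both bounds come from the same feature of a rope: a run of robots affects the rest of the team only through its two end cables and its arrival time, and multiplying the number of colors needed in Lemma 6 requires doubling the run. Spare cable brings the problem down to polynomial time, while branching makes it NP-hard.

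We have not tried to reduce the degree of the polynomial $R$, and it is too large for direct implementation. Our counting argument also uses the fact that the objective is a maximum, so it does not cover the sum of the distances traveled. That objective, and cables that may not cross, are natural next questions.
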